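# Single-Pull Restless Bandits at Every Scale: Quasi-Polynomial Time Is Sufficient and Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single-pull restless bandit, each of $N$ Markovian arms may be activated at most once during $T$ periods. Existing near-optimality guarantees for this model require many copies of every arm and a budget that grows with them. We remove this requirement. For arbitrary heterogeneous arms with a fixed number of states, and for any budget and horizon, we compute a $(1-\varepsilon)$-optimal policy in time $\exp(\mathrm{poly}(\log NT,1/\varepsilon))$. No mixing, indexability or non-degeneracy condition is needed. The key step is an online coupling under which polylogarithmically many arm types can stand in for any population. We also show that quasi-polynomial time is unavoidable when the budget may vary over time. Under the Exponential Time Hypothesis, the degree of the polylogarithm must grow at least linearly with the number of states, even if every budget is $0$ or $1$.

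**Keywords:** restless multi-armed bandits, single-pull constraint, approximation scheme, coupling, hardness of approximation

## 1 Introduction

A restless multi-armed bandit (RMAB) [18] describes a planner who shares a limited resource among $N$ arms. Each arm is a Markov decision process that keeps moving whether or not it is served. Exact planning is PSPACE-hard [14], so the theory has concentrated on a limit in which every arm is replicated $\rho$ times and the budget is multiplied by $\rho$. Policies built from a linear program (LP) become optimal as $\rho\to\infty$ [2, 9, 22].

Xiong et al. [19] introduced the single-pull RMAB (SPRMAB) for resources so scarce that nobody is served twice. They encode this restriction with dummy states, derive an index policy from the resulting LP, and report a per-arm gap of $\tilde O(\rho^{-1/2})$. Such a bound gives no useful guarantee when no two arms are alike and only a few pulls are available in each period. In that regime every index policy can lose a constant fraction of the optimum (Example 1). The only approximation scheme we know there is that of Segev [16], for the special arms that hold a fixed value until they leave. This paper addresses the following question.

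> *How much computation does a near-optimal policy for an SPRMAB require, when the arms and the budget are arbitrary?*

We show that the answer is quasi-polynomial time when each arm has a bounded number of states. Our contributions are as follows.

- **An approximation scheme at every scale.** We compete with the true adaptive optimum for all populations, budgets and horizons (Theorems 2 and 3). The error can be measured against the effect of the pulls, rather than against the reward that accrues anyway. The scheme remains quasi-polynomial if each arm may be pulled polylogarithmically many times.
- **A coupling that permits coarse clustering.** A relative error $\delta$ in the transition probabilities costs only $\delta\cdot\mathrm{polylog}(NT)$, under every adaptive policy (Theorem 1). This holds even when the laws of the trajectories are almost mutually singular.
- **A quasi-polynomial lower bound.** With budgets in $\{0,1\}$ and $O(c)$ states per arm, a fixed accuracy cannot be reached in time $\exp(O(\log^c NT))$ unless the Exponential Time Hypothesis (ETH) fails (Theorem 4).

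## 2 Motivating Domains and Examples

Two applications described in [19] indicate what a guarantee should provide. In a maternity ward, a limited stock of monitors is shared among patients with different risk profiles. Here the budget is small and the arms are distinct, so no law of large numbers applies.

In a mobile health program, about 1,000 weekly calls are shared among 200,000 beneficiaries. Most of the total reward is earned by people who are never called. A useful guarantee must therefore be relative to what the calls accomplish.

The health models used in [19] describe each person by a few states, such as levels of adherence or engagement. Accordingly, we fix the number of states and let everything else grow.

## 3 System Model and Problem Formulation

There are $N$ independent, fully observed arms with a state space $\mathcal S$ of size $d\ge2$. Arm $n$ has time-homogeneous kernels $P_n^0$ (passive) and $P_n^1$ (pulled), and rewards $r_n(s,a)\in[0,1]$. Its state and action in period $t$ are $s_n(t)$ and $a_n(t)$. The problem is

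$$
\max_\pi\ J(\pi)=\mathbb E_\pi\sum_{n=1}^N\sum_{t=1}^T r_n(s_n(t),a_n(t))
\quad\text{s.t.}\quad \sum_n a_n(t)\le K_t\ \ \forall t,\qquad \sum_t a_n(t)\le m\ \ \forall n .
$$

Policies may be randomized and history dependent, and the constraints hold on every sample path. We write $\mathrm{OPT}$ for the optimal value. The model of [19] is the case $m=1$, $K_t=K$.

All data are rational, and $T$ is given in unary. The initial states are known; if they are random, we plan after observing them. Logarithms are binary, and $C_d$ denotes a constant that depends only on $d$.

Let $V_n(s,h)$ be the expected reward of arm $n$ over $h$ passive periods starting from $s$. The *effect* of a pull that is followed by $h$ further periods is

$$
g_n(s,h)=r_n(s,1)+\sum_{s'}P^1_n(s,s')V_n(s',h)-V_n(s,h+1). \tag{1}
$$

Thus $|g_n(s,h)|\le T$ for $h<T$. Let $J_0$ be the value of never pulling, and let $\sum_{\rm pulls}$ range over the pairs $(n,t)$ with $a_n(t)=1$. Telescoping $V_n$ along a trajectory gives

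$$
J(\pi)=J_0+\mathbb E_\pi\sum_{\rm pulls}g_n(s_n(t),T-t). \tag{2}
$$

For a sequence $g$, put $\bar g(h)=\max_{j\le h}|g(j)|$. The *gross effect* of a policy is

$$
\Gamma(\pi)=\mathbb E_\pi\sum_{\rm pulls}\bar g_n(s_n(t),T-t).
$$

### 3.1 Index Policies and a Failure Example

An index policy gives each arm a number that depends on the instance, the period, the arm's own trajectory and its private coins. For $K=1$, it pulls either no arm or the eligible arm of highest index, with ties broken in a fixed order.

**Example 1.** Let $K=m=1$ and $T=4$, with no passive rewards. There are three arms, each a chain with at most five states.

- Arm $A$ pays $1/2$ if pulled in period 2, and $1$ if pulled in period 3.
- Arm $A'$ pays $1/2$ if pulled in period 2, and $1$ if pulled in period 4.
- Arm $C$ pays $1$ in exactly one of periods 3 and 4. A fair coin decides which, and the outcome is visible from period 2.

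All other pulls pay nothing. In period 2, the optimal policy pulls whichever of $A$ and $A'$ would later clash with $C$. It earns $5/2$, and any other choice earns at most $2$. The order of the indices of $A$ and $A'$ is independent of the coin. Hence every index policy earns at most $9/4=0.9\,\mathrm{OPT}$.

### 3.2 Challenges for Existing Methods

The LP cannot certify near-optimality for small budgets. Suppose that $K=1$ and that each arm pays $1$ in the last period with probability $1/N$, and nothing otherwise. The LP value is $1$, whereas $\mathrm{OPT}\to1-1/\mathrm e$.

Some bound on the number of states is also necessary.

**Proposition 1.** *If $d$ is part of the input, it is NP-hard to approximate $\mathrm{OPT}$ within some constant factor, already for $K=m=1$.*

For fixed $d$, one can cluster similar arms and run dynamic programming on the number of arms of each cluster in each state. The cost is exponential in the number of clusters. Keeping the trajectory laws close requires precision $1/\mathrm{poly}(T)$, which leaves polynomially many clusters. We need precision $1/\mathrm{polylog}(NT)$ instead. At that precision an arm and its cluster model are easy to distinguish statistically, and an adaptive policy might pull exactly when they disagree.

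## 4 Proposed Method

We attach to every real arm a simulated arm that obeys the clustered model exactly. The two may separate many times. We show that they are nevertheless together at almost every pull.

**Definition 1 (Shadow arm).** Let $P,Q$ be kernels with $|P-Q|\le\delta Q$ entrywise, where $0<\delta\le1/2$. A *$Q$-shadow* of an arm with kernel $P$ starts in the arm's state. If both are in state $s$ and the arm moves to $s'$, the shadow follows it with probability $(1-\delta)Q(s,s')/P(s,s')$. In every other case, the shadow takes an independent $Q$-step from its current state.

Now consider two systems that differ only in their kernels, with $|P_n^a-Q_n^a|\le\delta Q_n^a$ for all $n,a$. A policy $\sigma$ for the $Q$-system defines a *shadow policy* $\mathrm{Sh}(\sigma)$ for the $P$-system as follows.

- Run $\sigma$ on the shadows. In each step, use the kernels of the action taken.
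- When $\sigma$ pulls a shadow, pull the real arm if the two are in the same state.
- If they are not, abandon the real arm. It is never pulled again, and its shadow continues independently.

The shadows form an exact copy of the $Q$-system. The real pulls are a subset of the pulls of $\sigma$, so $\mathrm{Sh}(\sigma)$ is feasible.

**Theorem 1 (Policy transfer).** *Let $p\ge\max\{2,\log(dT)\}$ and $\kappa=33m(5dp)^{d-1}\delta$. For every feasible $\sigma$ and all payoffs $f=f_n(s,t)$ with $|f|\le F$,*

$$
\mathbb E^P_{\mathrm{Sh}(\sigma)}\sum_{\rm pulls}f\ \ge\ \mathbb E^Q_\sigma\sum_{\rm pulls}\big(f-\kappa|f|\big)-2^{-p}NTF .
$$

The effects must be clustered too. Call a sequence $(g_n(s,h))_{0\le h<T}$ a *profile*.

**Lemma 1.** *Let $\xi,\zeta\in(0,1/2]$. The profiles of all possible $d$-state arms can be split into $C_d(\log(T/\zeta)/\xi)^{O(d)}$ classes so that any two profiles $g,u$ in one class satisfy*

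$$
|g(h)-u(h)|\le\xi\min\{\bar g(h),\bar u(h)\}+\zeta\qquad\text{for all }h. \tag{3}
$$

### 4.1 The Clustered Shadow Policy

Given $\varepsilon,\eta\in(0,1/2]$, set

$$
\xi=\frac\varepsilon{11},\quad \zeta=\frac\eta{9NT},\quad \beta=\frac\eta{24dN^2T^3},\quad
p=\Big\lceil\log\frac{12dNT^2}\eta\Big\rceil,\quad \frac1\delta=\Big\lceil\frac{33m(5dp)^{d-1}}\xi\Big\rceil .
$$

**Algorithm 1.**

1. Delete all transition probabilities below $\beta$. Normalizing the rows gives kernels $\tilde P$. Rounding the surviving entries down to powers of $1/(1+\delta)$ before normalizing gives kernels $Q$.
2. Scan the $Nd$ profiles. Assign each one to an earlier representative with which it satisfies (3), if there is one. Otherwise make it a representative.
3. If $u$ represents $g_n(s,\cdot)$, set $f_n(s,t)=u(T-t)-3\xi\bar u(T-t)$.
4. Give two arms the same *type* if they have the same kernels $Q^0,Q^1$ and the same representative in every state. Run dynamic programming on the counts of arms by type, state and number of pulls used. This yields a policy $\sigma$ that maximizes $\mathbb E^Q_\sigma\sum_{\rm pulls}f$.
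5. Play $\mathrm{Sh}(\sigma)$, formed from the pair $(\tilde P,Q)$. If a deleted transition occurs, stop pulling.

### 4.2 Non-Asymptotic Optimality

**Theorem 2.** *For every instance, the policy $\hat\pi$ of Algorithm 1 is feasible and satisfies*

$$
J(\hat\pi)\ \ge\ J(\pi)-\varepsilon\,\Gamma(\pi)-\eta\qquad\text{for every feasible policy }\pi .
$$

*Up to a factor polynomial in the input length, it is computed and executed in time*

$$
\exp\Big(C_d\,\big(m\log(NT/\eta)/\varepsilon\big)^{O(d^3)}\Big).
$$

**Corollary 1.** *Within a time bound of the same form, one can achieve the following.*

1. *$J(\hat\pi)\ge(1-\varepsilon)\mathrm{OPT}-\eta$ on every instance.*
2. *$J(\hat\pi)-J_0\ge(1-\varepsilon)(\mathrm{OPT}-J_0)-\eta$, provided that every profile is nonnegative and nondecreasing.*

The condition in part 2 says that a pull does not lower the arm's expected reward in any period. That part remains informative when doing nothing already earns almost all of $\mathrm{OPT}$.

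In the model of [19], the additive term in part 1 can be removed, however small the probabilities and rewards are.

**Theorem 3.** *Fix $d$. For $m=1$ and budgets $K_t\ge1$, a policy of value at least $(1-\varepsilon)\mathrm{OPT}$ can be computed and executed in time $\exp(\mathrm{poly}(\log NT,1/\varepsilon))$ times a polynomial in the input length.*

## 5 Quasi-Polynomial Time Is Necessary

**Theorem 4.** *There are absolute constants $\varepsilon_0>0$ and $C$ such that the following holds under ETH, for every integer $c\ge1$. No algorithm with running time $\exp(O(\log^cNT))$ estimates $\mathrm{OPT}$ within relative error $\varepsilon_0$ on all instances with $m=1$, $K_t\in\{0,1\}$ and $d\le Cc$.*

*This holds even if passive rewards vanish, pulls do not affect the dynamics, and all numbers have $O(\log NT)$ bits.*

The case $c=1$ excludes a polynomial-time approximation scheme. Under randomized ETH, the same bound applies to executing a $(1-\varepsilon_0)$-optimal policy, because its value can be estimated by simulation. For fixed small accuracy, the complexity is therefore $\exp(\log^{a(d)}NT)$, with $a(d)$ between $\Omega(d)$ and $O(d^3)$.

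**Remark.** An arm with few states cannot count up to a designated period. It can, however, respond to how the open periods are grouped at $k$ different time scales. These groupings provide about $\log^{k-1}T$ distinct addresses, and the reduction places one edge of a graph at each address.

## 6 Conclusions

Single-pull restless bandits with few states can be solved to any accuracy without replication or a large budget. For general budget schedules, quasi-polynomial time is sufficient and, under ETH, necessary. The scheme establishes approximability and is not intended as a practical algorithm. The shadow rule itself is cheap, and it can be combined with any policy for a clustered model.

The lower bound uses periods with budget zero. We leave open whether a constant budget allows a polynomial-time scheme for every fixed $d$.

## References

[1] J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. FOCS, 2010.

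[2] D. B. Brown and J. E. Smith. Index policies and performance bounds for dynamic selection problems. *Management Science* 66, 2020.

[3] E. Chattopadhyay, P. Hatami, O. Reingold and A. Tal. Improved pseudorandomness for unordered branching programs through local monotonicity. STOC, 2018.

[4] G. Cohen, A. Ganor and R. Raz. Two sides of the coin problem. RANDOM, 2014.

[5] M. Cygan, M. Englert, A. Gupta, M. Mucha and P. Sankowski. Catch them if you can: how to serve impatient users. ITCS, 2013.

[6] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM* 54, 2007.

[7] N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* 10, 1946.

[8] A. M. Garsia. *Martingale Inequalities.* Benjamin, 1973.

[9] N. Gast, B. Gaujal and C. Yan. Linear program-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality. *Mathematics of Operations Research*, 2023.

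[10] C. Gocmen, T. Lykouris, D. Sinha and W. Weng. Scheduling in queueing systems with uncertain and evolving holding costs. arXiv:2505.21331.

[11] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *JCSS* 63, 2001.

[12] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65, 1993.

[13] C. Papadimitriou, T. Pollner, A. Saberi and D. Wajc. Online stochastic max-weight bipartite matching: beyond prophet inequalities. EC, 2021.

[14] C. Papadimitriou and J. Tsitsiklis. The complexity of optimal queueing network control. *Mathematics of Operations Research* 24, 1999.

[15] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS* 43, 1991.

[16] D. Segev. Near-optimal adaptive policies for serving stochastically departing customers. arXiv:2209.13878.

[17] J. Steinberger. The distinguishability of product distributions by read-once branching programs. CCC, 2013.

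[18] P. Whittle. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability* 25A, 1988.

[19] G. Xiong, H. Wang, Y. Pan, S. Mandal, S. Shah, N. Boehmer and M. Tambe. Finite-horizon single-pull restless bandits: an efficient index policy for scarce resource allocation. AAMAS, 2025. arXiv:2501.06103.

[20] Y. Xu, R. Ghuge and S. Perez-Salazar. Sequential selection with expirations. arXiv:2406.15691.

[21] C. Yan, W. Wang and L. Ying. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.

[22] X. Zhang and P. Frazier. Restless bandits with many arms: beating the central limit theorem. arXiv:2107.11911.

## A Related Work

The closest work falls into three groups.

- **Many-arm limits.** LP-based policies have a per-arm gap of order $\rho^{-1/2}$ [2]. Faster rates hold under non-degeneracy [9, 22], or with a Gaussian correction when the LP optimum is unique [21]. The single-pull model and its dummy states come from [19]. Gocmen et al. [10] study a related queueing model in which jobs have Markovian holding costs.

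- **Small budgets.** Cygan et al. [5] introduced the problem of serving customers who leave at geometric times, and gave a $0.709$-approximation. This is an SPRMAB with $K=1$ and two states, one of them absorbing and worthless. Segev [16] obtained a quasi-polynomial scheme for it by rounding, coupling and dynamic programming. We follow the same overall plan, and Theorem 3 extends his result to arbitrary $d$-state arms, with a larger exponent. Xu et al. [20] give constant factors for general expiration and service times. The device of spending one of two items to encode a Boolean choice, used in Proposition 1, appears in [13].

- **Sensitivity of small chains.** Entrywise relative perturbations have little effect on stationary distributions [12]. Bounded-width branching programs cannot detect sufficiently small inverse-polylogarithmic biases [1, 4, 17], and their low-level Fourier mass is polylogarithmic [3]. Lemma 2 below is in this spirit, and induction on the width comes from that literature. Those results compare output distributions. We need the two chains to agree conditionally on the whole trajectory of one of them, because the policy chooses when to act.

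## B Missing Proofs

Auxiliary notation is local to each subsection. We write $\|\cdot\|_p$ for the $L^p$ norm.

### B.1 Few Transitions Matter at Any Time

Let $\varphi_1,\dots,\varphi_T$ be random maps $\mathcal S\to\mathcal S$ whose values $\varphi_t(s)$ are all independent, with arbitrary laws. Let $\psi$ be an independent copy of $\varphi$. Write $\Phi_{u,t}=\varphi_t\circ\dots\circ\varphi_{u+1}$ and $Y_t=\Phi_{0,t}(y)$ for a fixed state $y$.

*Branch $u$* is the trajectory obtained by resampling step $u$:

$$
W^u_t=\Phi_{u,t}(\psi_u(Y_{u-1})),\qquad t\ge u .
$$

Let $Z_t=\#\{u\le t:W^u_t\ne Y_t\}$. Note that two trajectories stay together once they meet.

**Lemma 2.** *If $p\ge\max\{2,\log(dT)\}$, then $\|\max_tZ_t\|_p\le(5dp)^{d-1}$.*

**Proof.** We allow trajectories to die. A *system of width $r$* has layers $\mathcal S_t$ of size at most $r$ and a cemetery $\dagger$ that every map fixes. The values $\varphi_t(s)\in\mathcal S_t\cup\{\dagger\}$, for $s\in\mathcal S_{t-1}$, are independent. Define

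$$
A_t=\#\{u\le t:\ W_t^u,\ Y_t,\ \dagger\text{ are distinct}\},\qquad
M_t=\#\{u\le t:\ W^u_v=\dagger\ne Y_v\text{ for some }v\in[u,t]\}.
$$

Put $A=\max_tA_t$ and $M=\max_tM_t$. Let $a_r$ and $b_r$ be the suprema of $\|A\|_p$ and $\|M\|_p$ over all systems of width $r$ and length at most $T$, and all starting points. Then $a_1=0$, and it suffices to bound $a_d$.

*Step 1: $\mathbb EM\le a_r+1$.* Exchanging $\varphi_u$ with $\psi_u$ preserves the joint law and exchanges $Y$ with $W^u$. Hence $\mathbb EM$ equals the expected number of branches that are alive at the moment when $Y$ dies. At most one such branch is born at that moment. All the others were alive and distinct from $Y$ one step earlier. Their total number is thus at most $A+1$.

*Step 2: $b_r\le2p(a_r+1)$.* Let $\mathcal F_t$ be generated by $\varphi$ and $\psi$ up to time $t$. The branches counted by $M-M_{t-1}$ are of three kinds.

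- Those born before $t$ are counted by $A_{t-1}$.
- At most one is born at $t$.
- Those born after $t$ have conditional expected number at most $a_r+1$, by Step 1 for the system restarted at $(t,Y_t)$.

Therefore $\mathbb E[M-M_{t-1}\mid\mathcal F_t]\le\mathbb E[G\mid\mathcal F_t]$, where $G=A+a_r+2$.

We now use Garsia's argument [8]. Convexity and summation by parts give

$$
M^p\le p\sum_tM_t^{p-1}(M_t-M_{t-1})=p\sum_t\big(M_t^{p-1}-M_{t-1}^{p-1}\big)(M-M_{t-1}).
$$

Taking expectations yields $\mathbb EM^p\le p\,\mathbb E[M^{p-1}G]$. By Hölder's inequality, $\|M\|_p\le p\|G\|_p\le2p(a_r+1)$.

*Step 3: $a_r\le(r-1)(1+2b_{r-1})$ for $2\le r\le d$.* Fix a time $v\ge1$ and a state $z\in\mathcal S_v$, and put $w_t=\Phi_{v,t}(z)$. Let $L_{v,z}$ count the branches $u>v$ for which, at some time $t$, we have $W^u_t=w_t\ne\dagger$ and $Y_t\notin\{w_t,\dagger\}$.

Condition on $\mathcal F_v$ and on the trajectory $w$. After time $v$ this reveals only the values $\varphi_t(w_{t-1})$, so all other values keep their laws and remain independent. On the time interval where $w$ is alive, identify $w_t$ with $\dagger$. This gives a system of width $r-1$. In it, every branch counted by $L_{v,z}$ dies strictly before $Y$. Hence $\|L_{v,z}\|_p\le b_{r-1}$.

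Group the branches counted by $A_t$ according to their position at time $t$. There are at most $r-1$ groups. If $v$ is the oldest branch in a group, all other members are counted by $L_{v,z}$ with $z=W^v_v$. Thus $A\le(r-1)(1+\max_{v,z}L_{v,z})$. Moreover,

$$
\big\|\max_{v,z}L_{v,z}\big\|_p\le(dT)^{1/p}\,b_{r-1}\le2b_{r-1}.
$$

Steps 2 and 3 give $a_r+1\le5rp(a_{r-1}+1)$, and the lemma follows. ∎

### B.2 Proof of Theorem 1

**A construction of the coupling.** Fix kernels with $|P-Q|\le\delta Q$. The matrix $R=(P-(1-\delta)Q)/\delta$ is stochastic, and $R\le2Q$. For every $(t,s)$, draw independently

$$
\alpha_t(s)\sim Q(s,\cdot),\qquad\alpha'_t(s)\sim R(s,\cdot),\qquad U_t(s)\sim\mathrm{Unif}[0,1].
$$

For $0\le\theta\le\delta$, let $\varphi^\theta_t(s)$ equal $\alpha'_t(s)$ if $U_t(s)\le\theta$, and $\alpha_t(s)$ otherwise. These maps have kernel $P^\theta=(1-\theta)Q+\theta R$, which satisfies $R\le4P^\theta$.

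Drive the arm by $\varphi^\delta$ and the shadow by $\varphi^0=\alpha$. When they are apart, they move independently. From a common state $s$, the arm moves to $x$ and the shadow to $y$ with probability

$$
(1-\delta)Q(s,x)\mathbf 1\{x=y\}+\delta R(s,x)Q(s,y).
$$

This is exactly the coupling of Definition 1.

**Conditional disagreement.** Define

$$
\Theta=\max_{u<t,\ y}\ \Pr\big(\Phi^\delta_{u,t}(y)\ne\Phi^0_{u,t}(y)\ \big|\ \alpha\big).
$$

We bound it by the differentiation argument behind Russo's formula. Fix $u,t,y$. As $\theta$ increases, the values of $\varphi^\theta$ switch one at a time. If the two endpoints differ, some switch changed the endpoint.

Let $E^\theta_{v,s}$ be the event that, with all other values as in $\varphi^\theta$, the choices $\alpha_v(s)$ and $\alpha'_v(s)$ lead to different endpoints. The conditional probability of disagreement is at most

$$
\sum_{v,s}\int_0^\delta\Pr(E^\theta_{v,s}\mid\alpha)\,d\theta .
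$$

The event $E^\theta_{v,s}$ does not involve $U_v(s)$, so restricting it to $\{U_v(s)>\theta\}$ loses a factor of at most $2$. On that set $\varphi^\theta$ does not involve $\alpha'_v(s)$, which we can integrate out. This gives

$$
\Pr(E^\theta_{v,s}\mid\alpha)\le2\,\mathbb E\Big[\sum_xR(s,x)\,\mathbf 1\{\text{resetting }\varphi^\theta_v(s)\text{ to }x\text{ changes }\Phi^\theta_{u,t}(y)\}\ \Big|\ \alpha\Big].
$$

Only the state occupied at time $v-1$ can contribute. Since $R\le4P^\theta$, the sum over $(v,s)$ is at most $8\,\mathbb E[Z^\theta_{u,y,t}\mid\alpha]$. Here $Z^\theta_{u,y,t}$ is the count of Lemma 2 for the maps $\varphi^\theta$ started at $(u,y)$. Consequently

$$
\Theta\le8\int_0^\delta\mathbb E\Big[\max_{u,y,t}Z^\theta_{u,y,t}\ \Big|\ \alpha\Big]d\theta .
$$

There are at most $dT$ pairs $(u,y)$. Lemma 2, with the inequalities of Minkowski and Jensen, gives $\|\Theta\|_p\le16\delta(5dp)^{d-1}$. By Markov's inequality,

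$$
\Pr\big(\Theta>32\delta(5dp)^{d-1}\big)\le2^{-p}. \tag{4}
$$

**Transfer of the policy.** Use independent copies of this construction for each arm and each action. Let $\Theta_n$ refer to the passive maps of arm $n$. Condition on all maps $\alpha$ and on the coins of $\sigma$. The entire run of $\sigma$ on the shadows is then fixed.

The $j$-th pull of shadow $n$ is preceded by $j$ passive stretches, possibly empty, and by $j-1$ active steps. It is executed on the real arm if both of the following hold.

- On each stretch, the two passive flows carry the shadow's starting state to the same endpoint.
- At each active step, the variable $U$ at the shadow's state exceeds $\delta$.

So the pull fails with conditional probability at most $m(\Theta_n+\delta)$. This is at most $\kappa$ outside the event in (4). On that event, arm $n$ loses at most $TF$. Summing over pulls and arms proves the theorem. ∎

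### B.3 Proof of Lemma 1

We use the Dmitriev–Dynkin inequality [7]: every eigenvalue $\mu$ of a $d\times d$ stochastic matrix satisfies $|\mathrm{Im}\,\mu|\le\cot(\pi/d)\,(1-\mathrm{Re}\,\mu)$.

**Locating the eigenvalues.** We first show that every eigenvalue $\lambda$ of such a matrix $P$ lies within $C_d\gamma$ of a root of unity of order at most $d$, where $\gamma=1-|\lambda|$. We may assume $\gamma<1/(2d)$.

Scale an eigenvector $v$ so that $\max|v|=v(x)=1$ for some state $x$, and run the chain $X$ from $x$. Since $\mathbb Ev(X_j)=\lambda^j$, we have $\mathbb E|v(X_j)-\lambda^j|^2\le2j\gamma$. Some trajectory therefore satisfies

$$
\sum_{j=0}^d|v(X_j)-\lambda^j|^2\le d(d+1)\gamma .
$$

This trajectory repeats a state, say $X_i=X_j$ with $i<j\le d$. Hence $\mu=\lambda^{j-i}$ satisfies $|1-\mu|^2\le C_d\gamma$. It follows that

$$
2(1-\mathrm{Re}\,\mu)=1-|\mu|^2+|1-\mu|^2\le C_d\gamma .
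$$

Applying the Dmitriev–Dynkin inequality to $P^{j-i}$ gives $|1-\lambda^{j-i}|\le C_d\gamma$, which proves the claim.

**Rounding the eigenvalues.** Put $\xi_1=\xi/(100d)$ and $\zeta_1=\zeta/(100d)$. For an eigenvalue $\lambda$, choose the integer $j$ with

$$
2^{-j}\le\max\{1-|\lambda|,1/T\}<2^{1-j}.
$$

Round the real and imaginary parts of $\lambda$ toward zero to multiples of $\xi_12^{-j-1}$, and call the result $\lambda'$. This rounding commutes with conjugation. It satisfies $|\lambda'|\le|\lambda|$ and

$$
|\lambda-\lambda'|\sum_{h<T}|\lambda'|^h\le\xi_1. \tag{5}
$$

By the claim, $\lambda'$ takes at most $C_d\log(2T)/\xi_1^2$ values.

By (1), a profile has the form $g(h)=c+\nu^\top\sum_{j<h}P^jr$, where $P$ is the passive kernel. Its generating function is therefore

$$
\sum_{h\ge0}g(h)x^h=\frac{q(x)}{(1-x)\prod_{i=1}^d(1-\lambda_ix)},
$$

where $q$ is a real polynomial of degree at most $d$. Define a real sequence $g'$ by keeping $q$ and replacing each $\lambda_i$ by $\lambda'_i$. This multiplies the generating function by

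$$
\prod_{i=1}^d\Big(1+\frac{(\lambda'_i-\lambda_i)x}{1-\lambda'_ix}\Big).
$$

By (5), for $h<T$,

$$
|g'(h)-g(h)|\le\big((1+\xi_1)^d-1\big)\bar g(h)\le2d\xi_1\,\bar g(h). \tag{6}
$$

**Choosing test points.** Fix the rounded denominator, and let $e_h$ be the coefficients of its reciprocal, with $e_h=0$ for $h<0$. Then $g'(h)=\langle a_h,q\rangle$, where $a_h=(e_h,\dots,e_{h-d})$. We have $e_0=1$ and $|e_h|\le(h+1)^d$.

For $d\le h<T$, let $D_h$ be the largest absolute determinant of $d+1$ rows among $a_0,\dots,a_h$. The sequence $D_h$ is nondecreasing, and $1\le D_h\le C_dT^{d(d+1)}$.

Build a set $H$ of indices, starting with all $h\le\min\{d,T-1\}$. Whenever $\lfloor\log D_h\rfloor$ takes a new value, add the indices of rows that attain $D_h$. Then $|H|\le C_d\log(2T)$. By Cramer's rule, every $a_h$ is a combination of at most $d+1$ rows $a_j$ with $j\in H$ and $j\le h$, with coefficients of modulus at most $2$.

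**Forming the classes.** Classify profiles by their rounded denominator and by the position of each $g'(j)$, $j\in H$, relative to the thresholds $\pm\zeta_1(1+\xi_1)^i$, $i\ge0$. We stop the thresholds once they pass $2T$. For a fixed denominator, the positions are the sign patterns of $C_d\log^2(T/\zeta)/\xi$ affine functions of $q\in\mathbb R^{d+1}$. Since $n$ affine functions on $\mathbb R^{d+1}$ have $O(n)^{d+1}$ sign patterns, the number of classes is as stated.

If $g,u$ lie in one class, then $|g'(j)-u'(j)|\le2\xi_1\bar g(j)+2\zeta_1$ for $j\in H$. The representation of $a_h$ and (6) now give

$$
|g(h)-u(h)|\le\frac\xi{10}\big(\bar g(h)+\bar u(h)\big)+\frac\zeta{10}.
$$

The right side is nondecreasing in $h$, so it also bounds $|\bar g(h)-\bar u(h)|$. Hence $\bar g+\bar u\le3\min\{\bar g,\bar u\}+\zeta$, and (3) follows. ∎

### B.4 Proofs of Theorem 2 and Corollary 1

**Running time.** Distinct representatives lie in distinct classes of Lemma 1. Each rounded transition entry takes at most $2+\log_{1+\delta}(1/\beta)$ values before normalization. The number of triples (type, state, pulls used) is therefore

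$$
L\le C_d\big(m\log(NT/\eta)/\varepsilon\big)^{O(d^3)}.
$$

Arms with the same triple are interchangeable in the $Q$-system with payoff $f$. The dynamic program has at most $(N+1)^L$ count vectors and as many actions. Its transition laws are computed by convolution, one arm at a time. This gives the time bound.

**Two error bounds.** Corresponding nonzero entries of $\tilde P$ and $Q$ have ratio between $1/(1+\delta)$ and $1+\delta$. Theorem 1 thus applies in both directions, with $\kappa\le\xi$. For payoffs bounded by $2T$, its additive term is at most $\eta/6$.

Under any policy, the $P$-system and the $\tilde P$-system can be coupled to agree except with probability $NTd\beta$. Passing between them changes the expected sum of such payoffs by at most $4N^2T^3d\beta=\eta/6$.

**Comparing values.** Let $v$ be the optimal value in step 4. We write $g$ and $u$ for the profile and its representative at a pull. Put $f'=u-\xi\bar u$. By (3), $g\ge f'-\zeta$. Also $f'-\xi|f'|\ge u-3\xi\bar u=f$. Identity (2) and Theorem 1, applied to $f'$, give

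$$
J(\hat\pi)-J_0\ge v-\eta/3-NT\zeta .
$$

Conversely, let $\pi$ be any feasible policy. Transfer it from the $\tilde P$-system to the $Q$-system by Theorem 1, with payoff $f$. By (3), $\bar u\le2\bar g+\zeta$, so

$$
f-\xi|f|\ \ge\ u-5\xi\bar u\ \ge\ g-11\xi\bar g-2\zeta .
$$

Therefore

$$
v\ge J(\pi)-J_0-\varepsilon\Gamma(\pi)-\eta/3-2NT\zeta .
$$

Since $3NT\zeta=\eta/3$, the two bounds prove Theorem 2.

**Proof of Corollary 1.** Under the hypothesis of part 2, $\Gamma(\pi)=J(\pi)-J_0$, so that part is immediate.

For part 1, let $\pi^{(j)}$ follow $\pi$ but omit every pull of an arm after its $j$-th. From the first omitted pull onward, it supplies $\pi$ with a simulated trajectory of that arm. This policy is feasible.

Equation (1) writes $g$ as a difference of two nonnegative quantities that are nondecreasing in $h$, so $\bar g$ is at most their sum. At the $j$-th pull of an arm, these quantities are its expected remaining rewards under $\pi^{(j)}$ and $\pi^{(j-1)}$. Hence

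$$
\Gamma(\pi)\le\sum_{j=1}^m\big(J(\pi^{(j)})+J(\pi^{(j-1)})\big)\le2m\,\mathrm{OPT}.
$$

Apply Theorem 2 with $\varepsilon/(2m)$ in place of $\varepsilon$. ∎

### B.5 Proof of Theorem 3

The additive term matters only when large rewards sit in states that are very hard to reach. We make those states easier to reach and reduce their rewards in proportion.

Following [19], send a pulled arm to a dummy copy of its state space, in which both actions act passively. If $T<2d$, also store the period in the state, ending in a sink without rewards. Each arm now has at most $D=4d^2+1$ states.

An *edge* is a transition under a specified action. For each arm, let $w(s)$ be the largest product of edge probabilities along a path from its initial state to $s$. Discard the states with $w(s)=0$. A maximizing path can be taken simple, so it fits in the horizon and needs at most one pull. Since all $K_t\ge1$,

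$$
U:=\max_{n,s,a}w_n(s)\,r_n(s,a)\le\mathrm{OPT}.
$$

We may assume $U>0$, since otherwise every policy has value zero.

**Rescaling.** Let $\theta=\varepsilon/(2DNT)^{C'D}$ for a large absolute constant $C'$. Sort the states of an arm by decreasing $w$. Place a *cut* wherever the ratio of consecutive values is below $\theta$. An edge goes *down* or *up* if it crosses a cut toward smaller or larger $w$, respectively.

Let $h(s)$ be the product of (ratio)$/\theta$ over the cuts above $s$, and set $\hat w=w/h$ and $\hat r=rh$. Then $\hat w\ge\theta^D$, the ratio of $\hat w$ across each cut is $\theta$, and $\hat r\le U\theta^{-D}$.

Multiply the probability of each down edge $s\to s'$ by $h(s)/h(s')$. The new probability is at most $\hat w(s')/\hat w(s)\le\theta$. Restore each row sum by multiplying its other entries by a common factor in $[1-D\theta,1]$.

Both instances have the following properties, with $w$ and $\hat w$ respectively.

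- A walk from the initial state to $s$ has probability product at most $w(s)$.
- If the walk contains an up edge, the product is at most $\theta w(s)$.
- Every down edge has probability at most $\theta$.

**Comparing the instances.** Fix a policy, viewed as a rule on histories, so that it applies to both instances. Call the reward of arm $n$ at time $t$ *clean* if, so far, arm $n$ has used no up edge and no other arm has used a down edge. Along such a history the factors $h$ telescope. Rescaling therefore multiplies probability times reward by a number in $[(1-D\theta)^{NT},1]\subseteq[1-\varepsilon,1]$.

Now suppose that arm $n$ collects a reward in state $s$ that is not clean. Erase loops from its trajectory, retaining an up edge if there is one. This leaves fewer than $2D$ transitions, at distinct times, that form a walk to $s$. Either this walk contains an up edge, or another arm has used a down edge.

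Specified transitions at distinct arm–time pairs all occur with probability at most the product of their probabilities. A union bound over edges and times bounds the probability of the event by $(2DNT)^{O(D)}\theta w(s)$. Summing over $n,t,s,a$ shows that the rewards that are not clean have expectation at most $\varepsilon U$ in either instance.

Writing $\hat J$ for values in the rescaled instance, we conclude that every policy satisfies

$$
\hat J\ge(1-\varepsilon)J-\varepsilon U,\qquad J\ge\hat J-\varepsilon U .
$$

Divide the rescaled rewards by $U\theta^{-D}$ and apply part 1 of Corollary 1 with $\eta=\varepsilon\theta^D$. In the original instance, the resulting policy earns at least $(1-\varepsilon)^2\mathrm{OPT}-3\varepsilon U\ge(1-5\varepsilon)\mathrm{OPT}$. Finally, $\log(1/\eta)\le C_d\log(NT/\varepsilon)$. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

### B.6 Proof of Proposition 1

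Both hardness proofs use the following consequence of the quasi-linear PCP theorem [6] and the linear-size reductions of [15].

**Fact.** *There are constants $\Delta$ and $\gamma>0$ such that 3-SAT with $n$ clauses reduces in polynomial time to the following task: estimate, within $\gamma M$, the maximum cut of a multigraph with maximum degree at most $\Delta$ and $M\le n\,\mathrm{polylog}\,n$ edges.*

By the sparsification lemma [11], ETH excludes time $2^{O(M^{1-a})}$ for this task, for every $a>0$. We may assume that there are no loops or isolated vertices.

Create one period for each vertex, followed by two periods $(e,+)$ and $(e,-)$ for each edge. Each vertex $v$ has two arms $(v,+)$ and $(v,-)$, which pay $\deg(v)/\Delta$ if pulled in period $v$. After the vertex periods, arm $(v,\pm)$ selects at most one incident edge $e$, each with probability $1/\Delta$. It then pays $1$ if pulled in period $(e,\pm)$. All other rewards vanish, and the state stores the period.

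Leaving both arms of $v$ unpulled in period $v$ gives up $\deg(v)/\Delta$ and gains at most that much later. So some optimal policy keeps exactly one arm of each vertex, and the kept signs define a cut. Two kept arms compete for an edge period with probability $1/\Delta^2$ if that edge is uncut, and never otherwise. Hence

$$
\mathrm{OPT}=\frac{4M}\Delta-\frac{M-\mathrm{maxcut}}{\Delta^2},
$$

and the Fact gives the result. ∎

### B.7 Proof of Theorem 4

Take a multigraph as in the Fact, with $M$ large. Put $k=c+2$, $q=\lceil M^{1/(k-1)}\rceil$ and $B=M^3$. Set

$$
c_1=\mathrm e^{-1}+\tfrac32\mathrm e^{-2},\qquad c_2=\tfrac12\mathrm e^{-2},
$$

and fix a positive rational $\tau\le\min\{1/\Delta,\ c_2\gamma/8\}$.

#### B.7.1 Addresses

Give the edges distinct vectors $x(e)\in\{0,\dots,kq-1\}^k$ with a common coordinate sum. To do so, choose the first $k-1$ coordinates freely below $q$ and let the last one balance the sum. Define

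$$
n_0(e)=1,\qquad n_i(e)=B^{2(ikq+x_i(e))}\quad(1\le i\le k),\qquad R_e=n_k(e).
$$

Each ratio $n_i(e)/n_{i-1}(e)$ is an integer. Because the coordinate sums agree,

$$
\text{for all }e\ne e'\text{ there is an }i\text{ with }n_i(e')\le n_i(e)/B^2. \tag{7}
$$

Let $b_i(e)=n_{i-1}(e)/n_i(e)$ for $i<k$, and $b_k(e)=n_{k-1}(e)/(BR_e)$. The product $b_1(e)\cdots b_i(e)$ equals $1/n_i(e)$ for $i<k$, and $1/(BR_e)$ for $i=k$.

#### B.7.2 Arms

Each vertex has $W=B\max_eR_e$ arms. Each edge $e$ has $BR_e$ *helpers* of kind 1 and as many of kind 2. Let $N$ be the total number of arms, and put $\Omega=N^4$. Time is divided into *rounds* of three periods, called phases 0, 1 and 2. Pulls do not affect the dynamics, and passive rewards vanish.

Every arm starts *idle* and stops being idle with probability $\Omega^{-2}$ per round. An idle helper pays nothing. An idle arm of vertex $v$ pays $\kappa_v/W$, where $\kappa_v\in[0,1]$ is a multiple of $1/M$ within $1/M$ of $\tau c_1\deg(v)$.

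When it stops being idle, a helper *joins* its edge. A vertex arm joins at most one incident edge, choosing $e$ with probability $\tau BR_e/W$. If it joins none, it enters a sink.

An arm that joins $e$ draws $k$ independent bits, where bit $i$ equals $1$ with probability $b_i(e)$. It also has $k$ independent clocks. In each round, clock $i<k$ rings with probability $\Omega^{1-3(k-i)}$, and clock $k$ always rings. If $j$ is the smallest clock that rings, bits $j,\dots,k$ are redrawn.

The arm is *lit* when all its bits equal $1$. It pays $1/R_e$ if it is pulled while lit in one of its paying phases. For $e=uv$, these phases are as follows.

| Arm | Paying phases |
|---|---|
| helper of kind 1 | 0 and 1 |
| helper of kind 2 | 0 and 2 |
| arm of $u$ | 1 |
| arm of $v$ | 2 |

In each round, an arm's bits are updated on the transition into its first paying phase.

The number of leading ones among the bits is itself Markov. It is unchanged if $j$ lies beyond the first zero, and otherwise it is determined by fresh draws. So the state need only store this number, the phase and the joined edge. Each arm is a time-homogeneous chain with at most $3\Delta(k+1)+4=O(c)$ states.

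#### B.7.3 Budget schedule

A round is *open* if its three periods have budget $1$, and *closed* if they have budget $0$. The schedule begins with an *opening* of $N$ open rounds, followed by $\Omega^3$ closed rounds.

Then comes one *segment* for each edge $e$, which is the root of a tree of intervals. A node at level $i$ is an interval of $\ell_i=\Omega^{3(k-i)}$ rounds. For $i<k$, its $n_{i+1}(e)/n_i(e)$ children are placed consecutively at its start. They lie within its first $\ell_i/\Omega^2$ rounds, which we call its *head*. The $R_e$ leaves are single open rounds, and all other rounds of the segment are closed.

This construction has

$$
\log(NT)=O_k\big(M^{1/(k-1)}\log M\big), \tag{8}
$$

and all its numbers have $O(\log NT)$ bits.

Call the clocks and idle times *regular* if the following hold for every arm.

- It stops being idle after the opening and before the first segment.
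- In every node at a level $1\le i<k$, no clock $j\le i$ rings during the head.
- In every such node, clock $i$ rings after the head.

Each condition fails with probability $O(k/\Omega)$ for a given arm and node, and there are at most $kN$ nodes. Regularity therefore fails with probability $O(k^2/N^2)$. The total reward is at most $N$, so this changes values by $O_k(1/N)$.

From now on, condition on a regular realization. Every joined arm then has an independent bit at each non-root node of every tree. It is lit at a leaf exactly when all its bits on the path to that leaf equal $1$.

#### B.7.4 Two estimates

*Arms rarely pay in another edge's segment.* Let an arm have joined $e$, and take $i$ from (7). To be lit anywhere in the segment of $e'$, it needs its first $i$ bits to equal $1$ at one of the $n_i(e')$ nodes at level $i$. This has probability at most $n_i(e')/n_i(e)\le B^{-2}$. In expectation at most $4BR_e$ arms join $e$, and each pays $1/R_e$ at most once. All such rewards together have expectation at most $4M^2/B$.

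*Arms are rarely lit twice in their own segment.* Condition on an arm of $e$ being lit at a given leaf of that segment. At most $R_e/n_i(e)$ other leaves have their lowest common ancestor with this leaf at level $i<k$. The arm is lit at each of them with probability $n_i(e)/(BR_e)$. So it is lit at some other leaf of the segment with probability at most $k/B$.

#### B.7.5 The value of a leaf

Let $z_v$ be the fraction of the arms of $v$ that are not pulled in the opening, and regard $z$ as fixed. Consider a leaf of $e=uv$. Count only the arms that joined $e$, and pretend that all those not pulled in the opening are still available.

At phase 0, the planner sees the numbers $H_1,H_2$ of lit helpers of each kind. These are independent binomial variables, within total variation $O(1/B)$ of Poisson variables with mean $1$.

The planner also sees the number $L$ of retained arms of $u$ that joined $e$ and whose first $k-1$ bits equal $1$. Their last bits have not yet been drawn. Some arm of $u$ will therefore pay in phase 1 with conditional probability $y_1=1-(1-b_k(e))^L$.

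The variable $b_k(e)L$ has mean $\tau z_u$ and variance at most $1/B$. Also $|y_1-b_k(e)L|\le(b_k(e)L)^2/2$. Hence

$$
\mathbb E|y_1-\tau z_u|\le\tau^2+2B^{-1/2}.
$$

Define $y_2$ in the same way for $v$ and phase 2.

Phases 1 and 2 draw on disjoint sets of arms, so the only real decision is made in phase 0. The optimal expected number of paying pulls is given by the following table.

| $(H_1,H_2)$ | Value |
|---|---|
| $(0,0)$ | $y_1+y_2$ |
| $(1,0)$ or $(0,1)$ | $1+y_1+y_2$ |
| $(\ge2,\,0)$ | $2+y_2$ |
| $(0,\,\ge2)$ | $2+y_1$ |
| $(1,1)$ | $2+\max\{y_1,y_2\}$ |
| otherwise | $3$ |

In the case $(1,1)$, one helper is pulled at once. The other is saved for the phase that is less likely to be covered. Averaging the table over independent Poisson variables of mean $1$ gives

$$
F(y_1,y_2)=c_0+c_1(y_1+y_2)+c_2|y_1-y_2|,
$$

where $c_0\le3$ is the average at $y_1=y_2=0$. Every entry of the table is 1-Lipschitz in each of $y_1$ and $y_2$. The expected value of the leaf, in units of $1/R_e$, is therefore within $2\tau^2+O(B^{-1/2})$ of $F(\tau z_u,\tau z_v)$.

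#### B.7.6 Total bound

The opening pays $\sum_v\kappa_v(1-z_v)$. Add the values of the $R_e$ leaves of each edge. By the choice of $\kappa_v$, the terms linear in $z$ cancel. Up to an error of $2\tau^2M+O(1)$, the sum is

$$
(c_0+2\tau c_1)M+\tau c_2\sum_{e=uv}|z_u-z_v|. \tag{9}
$$

*Upper bound.* Reveal the clocks and idle times to the planner in advance, and reveal every bit when it is drawn. An optimal policy may be taken deterministic. No draw is seen during the opening, so $z$ is fixed once we condition on the clocks and idle times.

The table bounds the conditional expected reward in every leaf from arms of the corresponding edge. Section B.7.4 bounds all other rewards in the segments. The sum in (9) is convex in $z\in[0,1]^V$, so it is at most the maximum cut.

*Lower bound.* Let $z$ be the indicator of one side of a maximum cut. Pull all arms of the other side in the opening, which is long enough for this. In each leaf, follow the strategy behind the table, skipping any pull of an arm that has already been used. A leaf has at most four lit arms of its own edge in expectation. By Section B.7.4, skipped pulls cost at most $4kM/B$ in total.

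Combining the two bounds,

$$
\big|\mathrm{OPT}-(c_0+2\tau c_1)M-\tau c_2\,\mathrm{maxcut}\big|\le2\tau^2M+O_k(1).
$$

In particular, $\mathrm{OPT}\le6M$ for large $M$. Put $\varepsilon_0=\tau c_2\gamma/24$, which does not depend on $c$. An estimate of $\mathrm{OPT}$ with relative error $\varepsilon_0$ determines the maximum cut within $\gamma M/2+O_k(1)$.

By (8), building the instance and running an algorithm with time bound $\exp(O(\log^cNT))$ takes time

$$
\exp\Big(O\big(M^{c/(c+1)}\log^cM\big)\Big).
$$

By the Fact, this contradicts ETH. ∎
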